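# Origin-based algorithms for monotone combined travel forecasting models without a convex formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The origin-based algorithm of Bar-Gera and Boyce (2003) is known to converge for combined models that have a convex optimization formulation. Here that requirement is replaced by monotonicity of the bounded, continuous demand function. For separable, non-decreasing Lipschitz link costs, the algorithm with step size $1/k$ is shown to converge, with an explicit polynomial bound on cost errors. For BPR-type costs and Lipschitz demand, the distance of route flows from equilibrium is $O(\ln k/k)$, which is sharp, and small constant steps give global linear convergence. With asymmetric link costs the algorithm can cycle. A modification is proposed whose averaged route flows approach the set of equilibria for all positive, continuous, monotone link costs. A variant with small constant steps converges linearly if the interacting costs are strongly monotone and Lipschitz, the other costs are of BPR type, and demand is Lipschitz.

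*Keywords:* Travel forecasting; Combined models; Origin-based assignment; Monotonicity; Rate of convergence

## 1. Introduction

Planners compare transportation projects by comparing forecasts. The comparison is meaningful only if, in each forecast, the travel costs that generate demand agree with the costs that this demand produces. Combined models impose this agreement. Those with a convex formulation, such as the model of Evans (1976), also impose symmetry on the cross effects between origin–destination (O–D) pairs and between links. Travel behavior need not have this symmetry.

Bar-Gera and Boyce (2003) proposed an algorithm that alternates O–D flow updates with a few steps of origin-based assignment (Bar-Gera, 2002). It stores no routes and never solves an assignment problem to completion. Their Theorem 1 proves convergence for convex models, without a rate. For other models they suggested the step size $1/k$, and left its convergence and performance open.

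Later work has addressed parts of this question. Bar-Gera and Boyce (2006) studied constant step sizes through a local analysis and experiments. Bagchi and Boyles (2026) proved a local linear rate for averaging in logit assignment. Global results for averaging concern stochastic loading (Daganzo, 1983; Cantarella, 1997) or updates of explicit route flows (Mounce and Carey, 2015). Kubentayeva et al. (2023) obtained complexity bounds for a dual method, for convex combined models. Strongly monotone asymmetric models can be solved through a sequence of symmetric equilibrium problems (Dafermos, 1982), or by projections in the space of route flows (Bertsekas and Gafni, 1982). The fast flow shifting algorithms are applied to asymmetric models as heuristics (Patil, 2023). We know of no global convergence theorem for the algorithm of Bar-Gera and Boyce without a convex formulation.

This paper shows that symmetry of demand is not needed. With separable costs, their algorithm converges for monotone demand (Theorem 1), and under mild regularity we determine its rate (Theorem 2). As a by-product we obtain rates for their convex case (Theorem 3). Asymmetric link costs can make the algorithm cycle, but adding a slowly updated offset to each link extends the method to monotone costs (Theorems 4 and 5).

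Sections 2 and 3 describe the models, and Section 4 analyzes the assignment steps. Separable costs are treated in Section 5 and asymmetric costs in Section 6. Section 7 relates the results to accuracy measures, and Section 8 concludes.

## 2. Fixed point formulation of combined models

Consider a directed network with $n$ nodes and a set $A$ of $m$ links, possibly parallel. Each O–D pair $pq$, $p\ne q$, has a non-empty set $R_{pq}$ consisting of all simple routes from $p$ to $q$. Route flows $h\ge0$ determine O–D flows $d$, link flows $f$, link costs $t$ and additive route costs $c=c(h)$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm, and $x^+=\max\{x,0\}$.

A solution is described by $d$ and route proportions $\gamma$, with $h_r=d_{pq}\gamma_r$. Its average O–D costs and its *maximum excess cost* are

$$\bar u_{pq}=\sum_{r\in R_{pq}}\gamma_rc_r,\qquad \varepsilon=\max_{pq}\max\{c_r-c_{r'}: r,r'\in R_{pq},\ \gamma_r>0\}.\tag{1}$$

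The demand function $\Phi$ maps O–D costs to O–D flows. Throughout, it is continuous and non-negative, with $\|\Phi(u)\|\le M$. Route flows are an *equilibrium* if only minimum cost routes carry flow and $d=\Phi(u)$, where $u$ is the array of minimum O–D costs. For continuous link costs an equilibrium exists (Bar-Gera and Boyce, 2003, Section 2). We fix one, $h^*$, and denote its flows and costs by $d^*,f^*,t^*,c^*,u^*$.

## 3. Monotone and convex models

Demand is *monotone* if

$$(u-u')\cdot(\Phi(u)-\Phi(u'))\le0\quad\text{for all }u,u'.\tag{2}$$

One result needs only the weaker condition that, for some $\rho\ge0$,

$$(u-u^*)\cdot(\Phi(u)-d^*)\le\rho\|u-u^*\|_\infty^2\quad\text{for all }u.\tag{3}$$

For separable link costs we use two assumptions.

**(A1)** Each $t_a$ is a non-negative, non-decreasing function of $f_a\in[0,M]$, with Lipschitz constant $K_a$.

**(A2)** In addition to (A1), each $t_a$ is either identically zero, or twice continuously differentiable with $t_a(0)>0$ and $t_a'(x)>0$ for $x>0$.

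We call costs satisfying (A2) *BPR-type*. The derivative may vanish at zero flow, as it does for the BPR function. Fixed O–D cost terms can be absorbed in $\Phi$, so a mode with fixed costs is represented by separate O–D pairs joined by links of zero cost.

Under (A1), let $U_{pq}$ be the largest route cost in $R_{pq}$ when every link carries $M$, and let $U=\max U_{pq}$. Until Section 6, $\Phi$ need only be defined for $0\le u_{pq}\le U_{pq}$. Let $K>0$ bound the sum of the $K_a$ along every simple path, and let $T(h)=\sum_a\int_0^{f_a}t_a(x)\,dx$. Then

$$\|t(h')-t(h)\|\le K\|h'-h\|,\qquad T(h')\le T(h)+c(h)\cdot(h'-h)+\tfrac K2\|h'-h\|^2.\tag{4}$$

The first inequality also bounds the change in the cost of any route.

The model is *convex* if $\Phi(u)=\operatorname{argmin}\{u\cdot d+E(d):d\in D\}$, where $E$ is continuous and strictly convex and $D\subseteq\{d\ge0:\|d\|\le M\}$ is closed and convex. Adding the optimality inequalities for $u$ and $u'$ gives (2). Such a $\Phi$ is the gradient of a concave function, whereas a monotone $\Phi$ need not be a gradient.

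## 4. The origin-based assignment algorithm

We recall the steps of Bar-Gera (2002), which are related to the routing methods of Gallager (1977) and Bertsekas et al. (1984). Assume (A1), fix an origin $p$, and consider only nodes reachable from it.

The origin has an acyclic subnetwork $A_p$ and approach proportions $\alpha_a\ge0$. These vanish outside $A_p$ and sum to one over the links entering each node $j\ne p$. Route proportions are $\gamma_r=\prod_{a\in r}\alpha_a$. Let $g_j$ be the flow from $p$ that reaches $j$. Average costs are given by $\sigma_p=0$ and

$$\mu_a=\sigma_i+t_a\quad\text{for }a=[i,j]\in A_p,\qquad \sigma_j=\sum_{a\text{ enters }j}\alpha_a\mu_a .$$

Let $v_j$ be the maximum cost of a path from $p$ to $j$ on links with $\alpha_a>0$. Clearly $\sigma_j\le v_j$.

A *subnetwork update* replaces $A_p$ by the links with $\alpha_a>0$ together with all links $[i,j]$ with $v_i<v_j$. The result is acyclic, since $v$ does not decrease along the former links and increases along the latter.

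An *origin update* selects at every node $j\ne p$ a basic approach of least cost $\underline\mu_j=\min\mu_a$. Put $\underline\mu_p=0$ and $e_a=\mu_a-\underline\mu_j$. From each non-basic approach, the proportion

$$\Delta_a=\min\{\alpha_a,\ \theta e_a/(z_ag_j)\}\tag{5}$$

is moved to the basic approach. If $g_j=0$, then $\Delta_a=\alpha_a$ when $e_a>0$, and $\Delta_a\in[0,\alpha_a]$ otherwise. The boundary search takes the first $\theta\in\{1,\frac12,\frac14,\dots\}$ for which the resulting route flows $h'$ satisfy

$$c(h')\cdot(h'-h)\le0.\tag{6}$$

The number $z_a$ estimates a second derivative (Bar-Gera, 2002; Nie, 2012). Any estimate is allowed, provided it is kept within fixed bounds $0<z_-\le z_a\le z_+$.

The algorithm for combined models is shown in Fig. 1. Each main iteration contains at most $J$ origin updates, for a fixed $J$.

```
Start from minimum cost trees at zero flow, with O-D flows
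given by Φ at the corresponding O-D costs.
For k = 1, 2, ...
  1. Compute d̂ = Φ(ū). Keeping all proportions fixed,
     replace d by (1 - λ_k) d + λ_k d̂, where 0 < λ_k ≤ 1.
  2. For each origin in turn, make a subnetwork update
     followed by an origin update.
  3. Optionally, make further origin updates.
```

*Fig. 1. The algorithm of Bar-Gera and Boyce (2003).*

An index $k$ on a flow or a cost refers to the start of iteration $k$. Let $s_k=\|d^{k+1}-d^k\|$. Let $\psi_k\le Ks_k$ be the norm of the change in link costs in step 1, and let $\delta_k$ be the decrease of $T$ in steps 2 and 3. Define

$$\theta_0=\min\Big\{1,\frac{z_-}{8Km}\Big\},\qquad b=\Big(\frac{8m}{\theta_0z_-}\Big)^{1/2},\qquad B=(2K+nz_+)\,b\sqrt J .$$

**Lemma 1.** *The boundary search terminates, and $\delta=T(h)-T(h')\ge0$. Moreover $\|h'-h\|\le b\sqrt\delta$, and every link with $\alpha'_a>0$ has $e_a\le z_+b\sqrt\delta$.*

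**Proof.** Consider any trial value $\theta$. Sums over $a$ run over non-basic approaches, and $j$ denotes the head of $a$. Along a route $r$ of $A_p$ ending at $q$, the differences $\mu_a-\sigma_j$ add up to $c_r-\sigma_q$. Weighting by $h'_r$ gives

$$\eta:=-c(h)\cdot(h'-h)=\sum_ag'_j\Delta_ae_a\ge0.\tag{7}$$

Put $Y=\sum_a\min\{g_j,g'_j\}\Delta_a$. We claim that

$$\|h'-h\|\le2Y,\qquad g_j-g_j'\le Y.\tag{8}$$

Let $\alpha^-=\min\{\alpha,\alpha'\}$ and $h^-_r=d_{pq}\prod_{\ell\in r}\alpha^-_\ell$, so that $h^-\le\min\{h,h'\}$ on the routes of origin $p$. In reverse topological order define

$$g^-_i=d_{pi}+\sum_{\ell=[i,j]}\alpha^-_\ell g^-_j,$$

where $d_{pi}=0$ if $i$ is not a destination. The same recursion with $\alpha$ or $\alpha'$ gives $g$ or $g'$, so $g^-\le\min\{g,g'\}$. Also $g^-_p=\sum_rh^-_r$. Summing the recursion over all nodes gives $\sum_qd_{pq}-g_p^-=\sum_ag^-_j\Delta_a\le Y$. Thus $h$ and $h'$ each exceed $h^-$ by at most $Y$ in total, which proves (8).

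By (5), $g_j\Delta_a\le\theta e_a/z_-$. The Cauchy–Schwarz inequality and (7) give

$$Y^2\le m\sum_ag_jg'_j\Delta_a^2\le m\theta\eta/z_- .\tag{9}$$

Let $\phi(s)=T(h+s(h'-h))$. By (4), (8) and (9),

$$\phi'(s)\le-\eta+4KY^2s\le-\eta\,(1-4Km\theta s/z_-).$$

Hence (6) holds once $\theta\le z_-/(4Km)$, and the accepted value satisfies $\theta\ge\theta_0$. For that value, $\phi'\le0$ on $[0,1]$ by convexity, and $\phi'(s)\le-\eta(1-s\theta/\theta_0)$. Integrating over $[0,\theta_0/\theta]$ gives $\delta\ge\eta\theta_0/(2\theta)$. With (9) this yields $2Y/\theta\le b\sqrt\delta$, and so $\|h'-h\|\le b\sqrt\delta$.

Finally, if $\alpha'_a>0$ and $e_a>0$, then $g_j>0$ and the second term in (5) is the minimum. By (8),

$$\theta e_a/z_a=g_j\Delta_a\le(\min\{g_j,g_j'\}+Y)\Delta_a\le2Y.$$

Therefore $e_a\le z_+b\sqrt\delta$. $\square$

The next lemma bounds the assignment error, however the O–D flows are updated. The idea of following $n$ consecutive iterations comes from the convergence proof of Bar-Gera (2002).

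**Lemma 2.** *For $k>n$,*

$$\varepsilon_k\le\sum_{l=k-n}^{k-1}\big(2\psi_l+B\sqrt{\delta_l}\big).\tag{10}$$

**Proof.** Fix $p$ and follow iterations $k-n,\dots,k-1$. Keep a counter $\omega$, initially zero. At every operation add to it the norm of the change in link costs. At each origin update of $p$, with decrease $\delta$, add a further $nz_+b\sqrt\delta$. An operation that keeps the proportions of $p$ cannot increase $v_j-\omega$.

Consider an origin update of $p$. By Lemma 1 and $\sigma_i\ge\underline\mu_i$, each link $a=[i,j]$ with $\alpha'_a>0$ has $t_a\le\underline\mu_j-\underline\mu_i+z_+b\sqrt\delta$. Adding along a path, and allowing for the change in costs, gives

$$v'_j-\omega'\le\underline\mu_j-\omega.\tag{11}$$

Since $\underline\mu_j\le v_j$, the quantity $v_j-\omega$ never increases.

Immediately after a subnetwork update, every network link $a=[i,j]$ with $j\neq p$ satisfies $\underline\mu_j\le v_i+t_a$. Indeed, either $a\in A_p$ and $\underline\mu_j\le\sigma_i+t_a$, or $a\notin A_p$ and $\underline\mu_j\le v_j\le v_i$. By (11), step 2 therefore achieves $v_j'-\omega'\le v_i-\omega+t_a$.

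Take a route from $p$ to $q$ that has minimum cost at the start of iteration $k$. It has fewer than $n$ links. Apply the last inequality to its successive links in successive iterations, starting from $v_p-\omega\le0$. At the end, $v_q-\omega$ is at most the sum of the costs of these links, each taken at the time it was used.

The links are distinct, so this sum exceeds the final cost of the route by at most the accumulated norm of all cost changes. That norm is at most $\sum_l(\psi_l+Kb\sqrt{J\delta_l})$, by (4), Lemma 1 and Cauchy–Schwarz. The final value of $\omega$ is at most the same amount plus $nz_+b\sum_l\sqrt{J\delta_l}$. Adding the two bounds gives (10). $\square$

## 5. The origin-based algorithm for combined models with separable costs

Assume (A1). In place of an objective function we use

$$L=T(h)-T(h^*)-u^*\cdot(d-d^*).$$

The algorithm cannot evaluate $L$, since $u^*$ is unknown. Nevertheless, origin updates keep $d$ fixed and so decrease $L$ exactly as they decrease $T$. Integrals centered at an equilibrium play a similar role for stochastic loading in Daganzo (1983) and Cantarella (1997).

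Let

$$S=\sum_{pq}\sum_{r\in R_{pq}}h_r(c_r^*-u^*_{pq})=t^*\cdot(f-f^*)-u^*\cdot(d-d^*),$$

which is non-negative. With $L_a=\int_{f_a^*}^{f_a}(t_a(x)-t_a^*)\,dx$, we write

$$L=\sum_aL_a+S,\qquad P=(t-t^*)\cdot(f-f^*)+S.\tag{12}$$

Let $H^*$ be the set of $h\ge0$ with O–D flows $d^*$ and with $f_a=f_a^*$ on every link whose cost is not identically zero. Its members have $c=c^*$ and $S=0$, so they are equilibria. The errors in route flows, O–D flows and route costs are

$$\xi=\min_{h^\circ\in H^*}\|h-h^\circ\|\le2M,\qquad y=\|d-d^*\|\le\xi,\qquad\chi=\|c-c^*\|_\infty .$$

Below, $C$ denotes constants that depend only on the model, $z_\pm$ and $J$.

**Lemma 3.** *Every solution with $\|d\|\le M$ satisfies:*

*(a) $0\le L\le P$, $\ \chi^2\le K\min\{P,2L\}$, and $\|\bar u-u^*\|_\infty\le\varepsilon+\chi$;*

*(b) $P\le(\bar u-u^*)\cdot(d-d^*)+\varepsilon\xi$;*

*(c) under (A2), $\xi^2\le C(L+y^2)$.*

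**Proof.** (a) Put $P_a=(t_a-t_a^*)(f_a-f_a^*)$. Since $t_a$ is non-decreasing and $K_a$-Lipschitz, $0\le L_a\le P_a$ and $(t_a-t^*_a)^2\le K_a\min\{P_a,2L_a\}$. Cauchy–Schwarz along a route gives the bound on $\chi$. Minimum O–D costs differ from $u^*$ by at most $\chi$, and from $\bar u$ by at most $\varepsilon$.

(b) Let $h^\circ\in H^*$ attain $\xi$, so that $P=c\cdot(h-h^\circ)-u^*\cdot(d-d^*)$. Every route has $c_r-\bar u_{pq}\ge-\varepsilon$. If $h_r>h_r^\circ$, then $\gamma_r>0$ and $c_r-\bar u_{pq}\le\varepsilon$. In all cases $(c_r-\bar u_{pq})(h_r-h^\circ_r)\le\varepsilon|h_r-h_r^\circ|$. Now sum over routes.

(c) Divide the links with non-zero cost functions into $A_+$, where $f^*_a>0$, and $A_0$, where $f_a^*=0$. For $a\in A_+$, the ratio $L_a/(f_a-f_a^*)^2$ extends to a positive continuous function on $[0,M]$. Hence $|f_a-f_a^*|\le C\sqrt L$. On $A_0$ the cost derivative may vanish, but the formula for $S$ gives

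$$\sum_{a\in A_0}t_a(0)f_a=S+u^*\cdot(d-d^*)-\sum_{a\in A_+}t_a^*(f_a-f_a^*)\le C(\sqrt L+y),$$

because $S\le L$ and $L$ is bounded. As $t_a(0)>0$, all equations defining $H^*$ hold to within $C(\sqrt L+y)$. By Hoffman (1952), the distance to a non-empty polyhedron is at most a constant times the violation of its defining constraints. This proves (c). $\square$

**Lemma 4.** *If (3) holds, then*

$$L_{k+1}\le L_k+\lambda_k\big[\rho(\varepsilon_k+\chi_k)^2-P_k+\varepsilon_k\xi_k\big]+\tfrac K2s_k^2-\delta_k.\tag{13}$$

**Proof.** Step 1 keeps route proportions, so it moves $h$ by $s_k$ in norm. By (4) it increases $L$ by at most $\lambda_k(\bar u-u^*)\cdot(\hat d-d)+Ks_k^2/2$. Write $\hat d-d=(\hat d-d^*)-(d-d^*)$. Apply (3) and Lemma 3(a) to the first part, and Lemma 3(b) to the second. Steps 2 and 3 then decrease $L$ by $\delta_k$. $\square$

**Theorem 1.** *Assume (A1), let $\Phi$ be monotone, and let $\lambda_k=1/k$. Then $d^k\to d^*$, $c^k\to c^*$, $\varepsilon_k\to0$, and every limit point of $h^k$ is an equilibrium. With $R=2nMU+M^2(2K+8nK+2n^2B^2)$,*

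$$L_{k+1}\le\frac{R(1+\ln k)}k,\qquad\chi_{k+1}^2\le\frac{2KR(1+\ln k)}k,\qquad\delta_k\le\frac{2R(1+\ln k)}k.\tag{14}$$

**Proof.** Use (13) at iteration $l$, with $\rho=0$, $P_l\ge L_l$, $\xi_l\le2M$ and $s_l\le2M/l$. Multiplying by $l$ and summing gives

$$kL_{k+1}+\sum_{l\le k}l\delta_l\le2M\sum_{l\le k}\varepsilon_l+2KM^2(1+\ln k).$$

By Lemma 2, and since $\varepsilon_l\le U$,

$$\sum_{l\le k}\varepsilon_l\le nU+n\sum_{l\le k}\big(4KM/l+B\sqrt{\delta_l}\big).$$

Furthermore $2nMB\sqrt{\delta_l}\le l\delta_l/2+2n^2M^2B^2/l$. Hence $kL_{k+1}+\frac12\sum_{l\le k}l\delta_l\le R(1+\ln k)$. With Lemma 3(a), this gives (14).

Lemma 2 now gives $\varepsilon_k\to0$, so $\bar u^k\to u^*$. By continuity, $d^{k+1}=\frac1k\sum_{l\le k}\Phi(\bar u^l)\to d^*$. Every limit point has $c=c^*$, $d=d^*$ and $S=0$, and is therefore an equilibrium. $\square$

For sharper rates we use the error bound in Lemma 3(c), in the manner of Luo and Tseng (1993). Equilibrium route flows need not be unique, and unused routes may have minimum cost.

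**Theorem 2.** *Assume (A2). Let $\Phi$ be Lipschitz and satisfy (3) with $\nu=1-\rho K>0$; for monotone demand, take $\nu=1$. For every $\nu'\in(0,\nu)$ there is $\bar\lambda>0$ such that the following hold.*

*(i) If $\sum\lambda_k=\infty$ and $\lambda_k\le\bar\lambda$ for all large $k$, then $\xi_k+\varepsilon_k=O\big(\exp(-\nu'\sum_{l<k}\lambda_l)\big)$.*

*(ii) If $\lambda_k=\lambda\le\bar\lambda$, there is an equilibrium $h^\infty$ with $\|h^k-h^\infty\|=O(e^{-\nu'\lambda k})$.*

*(iii) If $\Phi$ is monotone and $\lambda_k=1/k$, then $h^k$ converges to an equilibrium, $\chi_k+\varepsilon_k=O(1/k)$, and $\xi_k=O(\ln k/k)$.*

**Proof.** To account for the earlier iterations in (10), define

$$\Omega_1=0,\qquad\Omega_{k+1}=\tfrac12(\Omega_k+\delta_k+s_k^2),\qquad X_k=L_k+\Omega_k,\qquad W_k=X_k+y_k^2 .$$

Let $k>n$ and write $\lambda=\lambda_k$. Lemmas 1–3 and the Lipschitz property of $\Phi$ give

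$$\varepsilon_k^2\le C\Omega_k,\qquad\|h^{k+1}-h^k\|^2\le C\Omega_{k+1},\qquad\xi_k^2\le CW_k,$$

$$\|\hat d^k-d^*\|\le C(\varepsilon_k+\chi_k)\le C_1\sqrt{X_k},\qquad s_k\le C\lambda\sqrt{W_k}.$$

Since $\rho\chi_k^2\le\rho KP_k$, the bracket in (13) is at most $-\nu P_k+C\sqrt{\Omega_kW_k}$. Use $C\lambda\sqrt{\Omega_kW_k}\le\Omega_k/4+C^2\lambda^2W_k$ and add the recursion for $\Omega$. This gives

$$X_{k+1}\le X_k-\nu\lambda P_k-\tfrac14\Omega_k+C\lambda^2W_k.\tag{15}$$

Suppose that $\lambda\le1/8$ and $P_k\ge\vartheta L_k-r_k$, where $\vartheta\in\{1,2\}$ and $r_k\ge0$. Then

$$X_{k+1}\le(1-\vartheta\nu\lambda)X_k+\lambda r_k+C\lambda^2W_k.\tag{16}$$

Step 1 also gives

$$y_{k+1}\le(1-\lambda)y_k+C_1\lambda\sqrt{X_k}.\tag{17}$$

Put $V_k=X_k+\zeta^2y_k^2$, where $0<\zeta\le1$. Square (17), and use $2\zeta y_k\sqrt{X_k}\le V_k$ and $W_k\le V_k/\zeta^2$. With (16) we obtain

$$V_{k+1}\le\big(1-\vartheta\nu\lambda+C_1\zeta\lambda+C_2\zeta^{-2}\lambda^2\big)V_k+\lambda r_k .$$

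Choose $\zeta$, and then $\bar\lambda\le1/8$, so that $C_1\zeta+C_2\zeta^{-2}\bar\lambda\le\nu-\nu'$.

(i) First take $\vartheta=1$ and $r_k=0$. Then $V_{k+1}\le(1-\nu'\lambda_k)V_k$ for large $k$, so $W_k\to0$.

A route used at iteration $k$ has $c_r^*-u^*_{pq}\le\varepsilon_k+2\chi_k$, which tends to zero. There are finitely many routes, so $S_k=0$ for large $k$. The error formula of the trapezoidal rule gives $|P_a-2L_a|\le C|f_a-f_a^*|^3\le C\xi^3$ on links of non-zero cost, while $P_a=L_a=0$ on the others.

For large $k$ we may therefore take $\vartheta=2$ and $r_k=CW_k^{3/2}\le(\nu-\nu')V_k$. This gives $V_{k+1}\le(1-2\nu'\lambda_k)V_k$, which proves (i).

(ii) We have $\|h^{k+1}-h^k\|\le C\sqrt{V_{k+1}}=O(e^{-\nu'\lambda k})$. Hence $h^k$ converges at this rate, and its limit lies in $H^*$.

(iii) The proof of (i) with $\nu=1$ and $\nu'=7/8$ gives $W_k=O(k^{-7/4})$. Multiply (16), with $\vartheta=2$, by $k(k-1)$:

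$$k(k-1)X_{k+1}\le(k-1)(k-2)X_k+O(k^{-13/8}).$$

Thus $X_k=O(k^{-2})$, and so $\chi_k+\varepsilon_k=O(1/k)$. By (17), $ky_{k+1}\le(k-1)y_k+O(1/k)$. Hence $y_k$, and with it $\xi_k$, is $O(\ln k/k)$.

Finally, summing (15) gives $\sum_{l=k}^{2k}\Omega_l=O(k^{-2})$, so $\sum_{l=k}^{2k}\sqrt{\Omega_l}=O(k^{-1/2})$. Adding over $k=1,2,4,\dots$ shows that $\sum_k\|h^{k+1}-h^k\|<\infty$. Thus $h^k$ converges, to a point of $H^*$. $\square$

A small example shows that these rates are sharp. Two O–D pairs are served by separate links, with costs $1+f_1$ and $0$. Let

$$\Phi(u)=\big(\phi(u_1)-u_2/2,\ u_1/2\big).$$

Here $\phi$ equals $2$ for $u_1\le1$, equals $1$ on $[3/2,5/2]$, equals $1/2$ for $u_1\ge3$, and is interpolated linearly elsewhere. This demand is monotone, the assumptions hold with $M=5$, and $d^*=(1,1)$. The algorithm starts at $d_1=2$, and with $\lambda_k=1/k$ it produces

$$d_1^{k+1}=1-\frac1{2k},\qquad d_2^{k+1}=1+\frac1{4k}\Big(2-\sum_{l=1}^{k-1}\frac1l\Big).$$

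The cost error is of order $1/k$ and the flow error is of order $\ln k/k$. With a constant step $\lambda\le1/4$, the flow $d_1$ enters $(1,3/2]$, after which $d_1-1$ is multiplied by exactly $1-\lambda$ in each iteration. For monotone demand, the exponent in (ii) is therefore sharp to first order in $\lambda$.

The lemmas also apply to the step size rule of Bar-Gera and Boyce for convex models. That rule takes the largest $\lambda\in\{1,\frac12,\dots\}$ at which the (left) derivative of $G=T+E$ along the direction of step 1 is non-positive.

**Theorem 3.** *For a convex model satisfying (A1), this rule gives*

$$G(h^k)-\min G\le64(n+1)(MU+M^2Q)/k,\qquad Q=n(8mK+B^2).$$

*If (A2) holds and $E$ is strongly convex, as in the gravity model, then $h^k$ converges linearly to an optimal solution.*

**Proof.** Let $F=G(h)-G(h^*)=L+u^*\cdot(d-d^*)+E(d)-E(d^*)$. Since $d^*=\Phi(u^*)$, we have $F\ge L\ge0$. Put $\Gamma=\bar u\cdot(d-\hat d)+E(d)-E(\hat d)\ge0$. Lemma 3(a,b) and the optimality of $\hat d$ give $F\le\Gamma+\varepsilon\xi$. If $u^0$ denotes the zero-flow O–D costs, then $E(d^1)-E(d^*)\le u^0\cdot d^*\le T(h^*)$, so $F_1\le MU$.

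Let $\delta_k'$ be the decrease of $G$ in step 1. The chosen step lies between the minimizing step and half of it, so by convexity it achieves at least half of the best decrease. By (4),

$$2\delta'_k\ge\lambda\Gamma_k-\tfrac K2\lambda^2\|\hat d^k-d^k\|^2\quad\text{for all }\lambda\in[0,1].\tag{18}$$

Let $f',t'$ be the link flows and costs after step 1. The derivative of $G$ at that point is non-positive, so $\delta'_k\ge\sum_a\int_{f'_a}^{f_a}(t_a(x)-t'_a)\,dx$. As in Lemma 3(a), this gives $\psi_k^2\le2mK\delta_k'$. For $k>n$ put $\Theta=F_{k-n}-F_{k+1}$. Lemma 2 gives $\varepsilon_k^2\le Q\Theta$, and therefore

$$F_{k-n}\le\Theta-\delta'_k+\Gamma_k+\xi_k\sqrt{Q\Theta}.\tag{19}$$

Taking $\lambda=\min\{1,\Gamma_k/(4KM^2)\}$ in (18) gives $\Gamma_k\le4\delta_k'+4M\sqrt{K\delta_k'}$. Since $\delta'_k\le\Theta\le MU$ and $4K\le Q$, (19) yields $F_{k-n}^2\le R'\Theta$, where $R'=32(MU+M^2Q)$. While $F$ is positive, $1/F$ thus grows by at least $1/R'$ every $n+1$ iterations. Together with $F_1\le R'$, this gives $F_k\le2(n+1)R'/k$.

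If $E$ is strongly convex, then $\|\hat d-d\|^2\le C\Gamma$ and $L+y^2\le CF$. Hence $\Gamma_k\le C\delta'_k$ by (18), and $\xi_k^2\le CF_{k-n}$ by Lemma 3(c). Now (19) gives $F_{k-n}\le C\Theta$, so $F_k$ decreases geometrically. Since $\|h^{k+1}-h^k\|\le y_k+y_{k+1}+b\sqrt{J\delta_k}\le C\sqrt{F_k}$, route flows converge linearly. $\square$

## 6. An origin-based algorithm for asymmetric link costs

Theorem 1 does not extend to asymmetric costs, as the familiar rock–paper–scissors pattern shows. Consider one unit of fixed demand and three parallel links, with

$$t_i=5+f_i+2(f_{i+1}-f_{i-1}),\qquad i \bmod 3 .$$

These costs are strongly monotone. Take $z_a=2$, the sum of the own-flow derivatives of the two links compared. At $f=(1,0,0)$ the costs are $(6,3,7)$, and (5) with $\theta=1$ moves all flow to link 2. The new costs are $(7,6,3)$, so (6) accepts the move. By symmetry, the algorithm cycles through the three all-or-nothing solutions forever.

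We therefore let the assignment steps work with separable costs only. Let $I\subseteq A$ be a set of links with true cost vector $\tau(f_I)$. Give each $a\in I$ an *offset* $x_a$, initially $\tau_a(0)/K_0$, and the surrogate cost

$$w_a=K_0(f_a+x_a)^+,\tag{20}$$

where $K_0>0$. The algorithm of Fig. 1 is run with these costs. In step 1, at the same time as the O–D flows, the offsets are updated by

$$x^{k+1}=(1-\lambda_k)x^k+\lambda_k(w^k/K_0-\varphi^k).\tag{21}$$

Here $\varphi^k$ estimates the link flows at which the true costs would equal $w^k$. This update is in the spirit of the method of multipliers (Gabay, 1983).

In this section $\Phi$ is defined for all $u\ge0$. For fixed offsets the surrogate costs satisfy (A1) with $K_a=K_0$. Lemmas 1 and 2 therefore apply, with $\psi_k$ including the effect of (21).

The first rule for $\varphi^k$ needs one evaluation of $\tau$ per main iteration. Take $I=A$, let $\Pi$ be the Euclidean projection onto $\mathcal F=[0,2M]^A$, and set

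$$\varphi^1=0,\qquad\varphi^{k+1}=\Pi\big(\varphi^k+\lambda_k(w^k-\tau(\varphi^k))/K_0\big).\tag{22}$$

For any sequence, write $\langle h\rangle_k=\sum_{l\le k}\lambda_lh^l\big/\sum_{l\le k}\lambda_l$. Averaged solutions can be stored as origin-based link flows. Averaging for monotone problems goes back to Bruck (1977), and the limiting argument below uses the device of Minty (1962).

**Theorem 4.** *Let $\tau$ be positive and continuous on $\mathcal F$, with $(\tau(f)-\tau(f'))\cdot(f-f')\ge0$, and let $\Phi$ be monotone. Let $\lambda_k$ decrease to zero, with $\sum\lambda_k=\infty$. Under (20)–(22), every limit point of $\langle h\rangle_k$ is an equilibrium of the model with link costs $\tau$.*

**Proof.** *The offsets are bounded.* By (21), $x_a\ge-2M$. Put $x_0=M+\max_{a,\mathcal F}\tau_a/K_0$. If $x_a^k<x_0$, then $x_a^{k+1}\le x_0+M$. If $x_a^k\ge x_0$, then

$$\varphi_a^{k+1}\ge\min\{2M,\varphi_a^k+\lambda_kM\},\qquad x_a^{k+1}-x_a^k=\lambda_k(f^k_a-\varphi^k_a).$$

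The last quantity is at most $\lambda_kM$, and is non-positive if $\varphi_a^k\ge M$. So in this case $x_a-\varphi_a$ does not increase. By induction $x_a-\varphi_a\le x_0+M$ always, and all iterates are bounded.

*The assignment error vanishes on average.* Let $T_k=\frac{K_0}2\sum_a((f_a^k+x_a^k)^+)^2$. We have $\bar u\cdot d=w\cdot f$ and $w\cdot(w/K_0-x)=w\cdot f$. The first-order change of $T$ in step 1 is therefore $\lambda_k(\bar u\cdot\hat d-w\cdot\varphi)$, and

$$T_{k+1}-T_k\le\lambda_k(\bar u^k\cdot\hat d^k-w^k\cdot\varphi^k)+O(\lambda_k^2)-\delta_k.\tag{23}$$

Summation gives $\limsup\langle w\cdot\varphi-\bar u\cdot\hat d\rangle_k\le0$. Also $\delta_k\le T_k-T_{k+1}+O(\lambda_k)$, and $\sum_{l\le k}\lambda_l(T_l-T_{l+1})\le\lambda_1T_1$. Thus $\langle\delta\rangle_k\to0$, and hence $\langle\sqrt\delta\rangle_k\to0$. Since $\psi_k=O(\lambda_k)$ and the steps are non-increasing, Lemma 2 gives $\langle\varepsilon\rangle_k\to0$.

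*Passage to the limit.* Given a limit point $\tilde h$, with flows $\tilde d$ and $\tilde f$, refine the subsequence so that the averages of $w,\varphi,\bar u$ converge, to $\tilde w,\tilde\varphi,\tilde u$. Summing step 1 shows that $\langle\hat d\rangle\to\tilde d$. Summing $x^{k+1}-x^k\ge\lambda_k(f^k-\varphi^k)$ shows that $\tilde f\le\tilde\varphi$. Since $\langle\varepsilon\rangle\to0$, every route satisfies $\sum_{a\in r}\tilde w_a\ge\tilde u_{pq}$. All terms on the right of

$$\beta:=\tilde w\cdot\tilde\varphi-\tilde u\cdot\tilde d=\sum_a\tilde w_a(\tilde\varphi_a-\tilde f_a)+\sum_{pq}\sum_{r\in R_{pq}}\tilde h_r\Big(\sum_{a\in r}\tilde w_a-\tilde u_{pq}\Big)$$

are therefore non-negative.

Fix $\varphi^\circ\in\mathcal F$ and $u^\circ\ge0$. By (22) and the monotonicity of $\tau$,

$$\|\varphi^{k+1}-\varphi^\circ\|_2^2\le\|\varphi^k-\varphi^\circ\|_2^2+\tfrac{2\lambda_k}{K_0}(\tau(\varphi^\circ)-w^k)\cdot(\varphi^\circ-\varphi^k)+O(\lambda_k^2).$$

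Hence $\liminf\langle(\tau(\varphi^\circ)-w)\cdot(\varphi^\circ-\varphi)\rangle\ge0$. By (2), $\langle(u^\circ-\bar u)\cdot(\hat d-\Phi(u^\circ))\rangle\ge0$. Add these two inequalities. The only part that is not affine in the iterates is $w\cdot\varphi-\bar u\cdot\hat d$, whose average has non-positive upper limit. We obtain

$$(\tau(\varphi^\circ)-\tilde w)\cdot(\varphi^\circ-\tilde\varphi)+(u^\circ-\tilde u)\cdot(\tilde d-\Phi(u^\circ))\ge\beta.\tag{24}$$

*The limit is an equilibrium.* The choice $\varphi^\circ=\tilde\varphi$, $u^\circ=\tilde u$ shows that every term of $\beta$ vanishes. Keep $u^\circ=\tilde u$, and let $\varphi^\circ$ tend to $\tilde\varphi$ along a segment. This gives $(\tau(\tilde\varphi)-\tilde w)\cdot(\varphi-\tilde\varphi)\ge0$ for all $\varphi\in\mathcal F$.

If $\tilde\varphi_a>0$, it follows that $\tilde w_a\ge\tau_a(\tilde\varphi)>0$, so $\tilde\varphi_a=\tilde f_a$. If $\tilde\varphi_a=0$, then $\tilde f_a=0$ as well. Thus $\tilde\varphi=\tilde f$, and the upper bounds of $\mathcal F$ are inactive. Consequently $\tilde w\le\tau(\tilde f)$, with equality on used links.

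Let $u'>0$ be the minimum O–D costs under $\tau(\tilde f)$. Then $u'\ge\tilde u$, and every used route has true cost $\tilde u_{pq}$. Used routes therefore have minimum cost, and $(u'-\tilde u)\cdot\tilde d=0$. By (24) with $\varphi^\circ=\tilde\varphi$,

$$(u^\circ-u')\cdot(\tilde d-\Phi(u^\circ))=(u^\circ-\tilde u)\cdot(\tilde d-\Phi(u^\circ))+(u'-\tilde u)\cdot\Phi(u^\circ)\ge0.$$

Letting $u^\circ$ tend to $u'$ from every direction gives $\tilde d=\Phi(u')$. $\square$

Under strong monotonicity, averaging is unnecessary. Suppose $\tau:\mathbb R^I\to\mathbb R^I$ is Lipschitz with constant $\Lambda_0$ and strongly monotone with modulus $\kappa$, both in the Euclidean norm. It then has a Lipschitz inverse on $\mathbb R^I$, and we use the rule $\varphi^k=\tau^{-1}(w^k)$. If interactions are confined to junctions or two-way streets, this requires solving only small independent systems.

**Theorem 5.** *Let $\tau$ be as just described and positive on $[0,M]^I$. Let the other links satisfy (A2), let $\Phi$ be monotone and Lipschitz, and take $K_0\ge\Lambda_0^2/\kappa$. For every $\nu'\in(0,1)$ there is $\bar\lambda>0$ with the following property. Under (20) and (21), with $\varphi^k=\tau^{-1}(w^k)$ and constant step $\lambda\le\bar\lambda$, route flows converge to an equilibrium of the true model with error $O(e^{-\nu'\lambda k})$.*

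**Proof.** Regard $x_a$ as the flow of an additional O–D pair whose only route is link $a$. The enlarged model has separable costs, and (21) is step 1 for the demand function $\Psi(w)=w/K_0-\tau^{-1}(w)$. This function is Lipschitz. It is monotone in the sense of (2), because

$$(w-w')\cdot(\tau^{-1}(w)-\tau^{-1}(w'))\ge(\kappa/\Lambda_0^2)\|w-w'\|_2^2\ge\|w-w'\|_2^2/K_0 .$$

Given an equilibrium $h^*$ of the true model, put $x^*=\tau(f_I^*)/K_0-f_I^*$. Then $w^*=\tau(f^*_I)$ and $\Psi(w^*)=x^*$, so $(h^*,x^*)$ is an equilibrium of the enlarged model.

The enlarged model differs from those of Theorem 2 in two respects: the additional flows may be negative or large, and the costs (20) have a kink. We check that the proof still applies.

Lemmas 1 and 2 concern only the real origins. Inequalities (4) and Lemma 3(a) hold because (20) is non-decreasing and Lipschitz on the whole real line. An additional pair has $c_r=\bar u_{pq}$ and $c^*_r=u^*_{pq}$. Whatever the sign of its flow, it contributes zero to $S$ and to the sum in the proof of Lemma 3(b). Hence Lemmas 3(b) and 4 hold.

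For Lemma 3(c), first let $y\le1$. All flows are then bounded. Each $a\in I$ has positive equilibrium load $f_a^*+x_a^*$, near which its cost is linear with slope $K_0$. It can thus be treated as a link of $A_+$, and the proof is unchanged. If $y>1$, then $\xi\le2M+y\le(2M+1)y$.

Beyond these lemmas, the proof of Theorem 2 uses the link costs only in the trapezoidal estimate. That estimate is applied after $W_k\to0$, when the loads on $I$ lie in the linear range. Theorem 2(ii) therefore holds for the enlarged model. The limit lies in its set $H^*$, so it has $x=x^*$ and $f_I=f^*_I$. Its true and surrogate costs coincide, and its real route flows are an equilibrium of the true model. $\square$

## 7. Accuracy measures

Bar-Gera and Boyce (2003) recommend two stopping criteria: the average excess cost, and the total misplaced O–D flow $\|\Phi(u)-d\|$ at the current minimum costs $u$. The first is at most $\varepsilon_k$. If $\|\Phi(u)-\Phi(u')\|\le\Lambda\|u-u'\|_\infty$, the second is at most $\Lambda\chi_k+y_k$.

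In the setting of Theorem 1, such a demand function gives $y_{k+1}\le\frac\Lambda k\sum_{l\le k}(\varepsilon_l+\chi_l)$. By (10) and (14), both measures are then at most $\sqrt{(1+\ln k)/k}$ times a polynomial in $n,m,J,M,U,K,\Lambda,z_+$ and $1/z_-$. The number of routes does not enter this bound.

In the setting of Theorem 2(iii), the two measures are $O(1/k)$ and $O(\ln k/k)$, respectively. In that of Theorem 2(ii), both decrease geometrically. This supports the preference for constant steps that Bar-Gera and Boyce (2006) reached in their experiments.

## 8. Conclusions and future research

Origin-based algorithms do not depend on a convex formulation. With separable costs satisfying (A1), the procedure suggested by Bar-Gera and Boyce converges for every bounded, continuous, monotone demand function, even with one assignment pass per demand update. With asymmetric costs it can fail. Link offsets restore convergence of averages for positive, continuous, monotone costs, and give linear convergence under the assumptions of Theorem 5.

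Several questions remain. The threshold $\bar\lambda$ depends on the constant of Lemma 3(c) and is not explicit, so an adaptive step size rule would be useful. Theorem 4 gives no rate and says nothing about individual iterates. Non-monotone demand is covered only when (3) holds with $\rho K<1$. The algorithms of Section 6 have not yet been tested on regional networks.
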